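# Survivable networks with minimum number of Steiner points and bounded edge-length: an approximation scheme for arbitrary pairwise requirements from 1 to k

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given $n$ terminals in the plane and, for every pair $u,v$ of them, a requirement $r(u,v)\in\{1,\dots,k\}$. The task is to add as few Steiner points as possible, coinciding points being allowed, so that every pair is joined by $r(u,v)$ disjoint paths whose edges have bounded length. For every fixed $k$ and $\varepsilon>0$, we give a deterministic algorithm with performance ratio $1+\varepsilon$ whose running time is polynomial in the size of the input and the output. It handles both edge-disjoint and internally vertex-disjoint paths, and also Steiner points restricted to reusable sites with arbitrary non-negative costs. As a corollary, edge-connectivity survivable network design in weighted planar graphs has a polynomial time approximation scheme when all pairs of vertices have requirements in $\{1,\dots,k\}$.

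*Keywords:* Approximation algorithms; Steiner trees; Survivable network design; Relay placement; Planar graphs

## 1. Introduction

Let $P$ be a set of $n$ terminals in the Euclidean plane, let $R>0$, and let an integer $r(u,v)$ between 1 and $k$ be given for every two terminals. The *survivable network problem with minimum number of Steiner points and bounded edge-length* (SN-MSPBEL) is to add as few Steiner points as possible so that every pair $u,v$ is joined by $r(u,v)$ disjoint paths with edges of length at most $R$. The case $k=1$ is the Steiner tree problem STP-MSPBEL of Lin and Xue [18].

Pairwise requirements bring a difficulty that uniform ones do not have. Even when a network has a small separator, many pairs may lie across it, and each pair may use it in its own way. Vertex-connectivity is not even transitive. For example, if two cycles share one terminal, then every other terminal has two disjoint paths to the shared one, but not to the rest of the other cycle.

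Such requirements arise when amplifiers or wireless relays are placed in a network where all sites must communicate and selected connections must survive failures. For $k=1$, the ratio 5 of [18] was improved to 3 in [8] and to $1+\ln 4+\varepsilon$ in [10]. Uniform higher connectivity was studied in [7,15]. For pairwise requirements, Cohen and Nutov [9] obtained ratio 5 when $k=2$, and Kamma and Nutov [14] reduced the problem to network design in general graphs at a loss of $O(k^2)$. The Steiner tree scheme of Kisfaludi-Bak and Marx [16] for unit disk graphs counts terminals as well as Steiner points, so it does not apply here. In planar graphs, there are schemes for requirements of the form $\min\{r(u),r(v)\}\le 3$ when edges may be duplicated [5,6], and for uniform requirements when the cost ratio is bounded [19].

We prove that SN-MSPBEL can be approximated within $1+\varepsilon$ for every fixed $k$, whatever the pattern of the requirements in $\{1,\dots,k\}$. The main step shows that, on bounded treewidth and after a cheap augmentation, the pairs crossing a separator can be described by a constant number of intervals in one known order of the terminals. Merging parts of a solution to shorten its description is an idea of Bateni, Hajiaghayi and Marx [3] for Steiner forests. Our reduction to bounded treewidth combines Baker's layering [1], the use of several consecutive layers against failures [19], and the removal of regions whose boundary is cheap compared with their content [11,17].

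Section 2 reduces the problem to a finite set of sites. Section 3 treats solutions of bounded treewidth, and Section 4 gives the approximation scheme. Section 5 states what remains open.

## 2. Discretization of SN-MSPBEL

We scale so that $R=1$. Terminals and Steiner points are called *nodes*, and distinct nodes may coincide. Each node is marked *reliable* or *unreliable*. For a set $S$ of Steiner points, $G(S)$ is the graph on $P\cup S$ with a *link* between any two nodes at distance at most 1.

A *failure* is a set $X$ of fewer than $k$ links and unreliable nodes. We write $u\sim_j v$ in a graph $G$ if $u$ and $v$ are connected in $G-X$ for every failure $X$ with $|X|<j$ and $u,v\notin X$. For $u\ne v$, Menger's theorem says that this means $j$ link-disjoint paths sharing no unreliable inner node. Thus edge-connectivity and vertex-connectivity are both included.

The set $S$ is *feasible* if $u\sim_{r(u,v)}v$ in $G(S)$ for all terminals $u,v$. Auxiliary instances may have zero requirements. A pair with positive requirement is a *demand*, and its requirement is its *level*.

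**Problem 1** (*SN-MSPBEL*). Given marked terminals with rational coordinates, requirements in $\{1,\dots,k\}$, and one mark for all Steiner points, find a smallest feasible set.

**Problem 2** (*SN-MSPBEL with sites*). Given terminals and requirements as above, and finitely many *sites*, each with a position, a mark and a non-negative integer cost, find a feasible set $S$ of minimum cost $c(S)$. Every Steiner point lies at a site and has its mark and cost. A site may be used repeatedly. Its coordinates may be algebraic numbers of bounded degree.

A failure *touches* the nodes it contains and the ends of the links it contains. A link from an untouched node to a surviving node always survives. A *pile* is a set of $2k$ coinciding Steiner points, so every pile has an untouched member. In particular, more than $2k$ points at one site are never needed.

Partition the plane into half-open squares of side $1/20$, called *cells*. The nodes in one cell form a clique.

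**Theorem 3.** *Fix $k$ and $\varepsilon>0$. Given an instance of Problem 1, one can compute unit-cost sites that admit a feasible set of size at most $(1+\varepsilon)\mathrm{OPT}$. The time is polynomial in the input size and the diameter of $P$.*

**Proof.** Let $O$ be optimal. Projection onto the bounding box of $P$ increases no distance, so we may assume that $O$ lies in this box. The *patch* of a point $p$ consists of a pile at every cell centre within distance 2 of $p$. Under any failure, its untouched nodes are connected and occupy the cell of every neighbour of $p$. Hence any subset of $O$ can be replaced by its patches, with one pile per centre, without losing feasibility. By optimality, an $L\times L$ square with $L\ge1$ contains at most $b=O(kL^2)$ points of $O$.

We now use shifting [12], with $L$ an integer. For some integer $a$, at most $6|O|/L$ points of $O$ are within distance 1 of the lines $x\equiv a$ and $y\equiv a\pmod L$. Replace these points by patches. For a suitable $L=O(k/\varepsilon)$, this adds at most $\varepsilon|O|$ points. The remaining points of $O$ form clusters of at most $b$ points, with no link between different clusters.

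The links at a cluster $x_1,x_2,\dots$ are determined by the signs of $|x_i-x_j|^2-1$ and $|x_i-y|^2-1$, where $y$ is a terminal or a cell centre within distance 2 of the box. For quadratic polynomials in a fixed number of variables, one can compute in polynomial time a point of bounded algebraic degree for every realizable sign pattern [2, Chapter 13]. Take as sites these centres and all points of these sample tuples. Moving each cluster to its sample tuple destroys no link. □

## 3. The interval dynamic program

The *cell graph* $J(S)$ has the cells occupied by $P\cup S$ as vertices, two cells being adjacent if a link joins them. Its degree is at most an absolute constant $\Delta$. We refer to [4] for standard facts on treewidth.

In this section, $w$ and $\gamma>0$ are fixed, and constants may depend on $k,w,\gamma$. We are given an instance with sites, possibly with zero requirements, and a set $A$ that connects all terminals. Let $O$ be an unknown feasible set such that $J=J(A\cup O)$ has treewidth at most $w$. We will find a feasible set of cost at most $c(O)+\gamma c(A)$.

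Let $K$ be the component of $J(A)$ containing the terminals. For each edge of $K$, fix a link of $G(A)$ that realizes it, called a *$K$-link*. Order the terminals by a preorder of a spanning tree of $K$, keeping those of each cell together. The terminals of a rooted subtree form an interval. Taking symmetric differences of subtrees gives:

(∗) If at most $p$ edges of $K$ leave a set of cells, then the terminals in these cells form at most $p+1$ intervals.

A *thin network* $H$ consists of Steiner points, some terminals, and some links among these nodes. If it omits a terminal of a cell, it must have at least $k+1$ nodes in that cell. One of them must be a terminal, called the *proxy*, with no link leaving the cell. Let $\pi$ fix the terminals of $H$ and send each omitted terminal to the proxy of its cell. Call $H$ *valid* if $\pi(u)\sim_{r(u,v)}\pi(v)$ in $H$ for every demand.

The Steiner points of a valid network are feasible. Indeed, a proxy at the end of a path system can be exchanged for any terminal that it represents. If $\pi(u)=\pi(v)$, then $u$ and $v$ lie in a clique of at least $k+1$ nodes.

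**Lemma 4.** *There is a valid thin network $H$, with Steiner points from $O$ and a constant number of nodes per cell, in which every terminal end of a $K$-link is a node other than a proxy.*

**Proof.** If a cell has more than $k$ nodes of $G(O)$, they form one *atom*. Every other node is an atom by itself. For each two atoms, select links between them recursively, starting with $X=\emptyset$. If some link between them survives $X$, select one. If also $|X|<k-1$, recurse on $X\cup\{z\}$ for each of the at most three elements $z$ whose failure destroys that link.

Fewer than $3^k$ links are selected. If any link between the atoms survives a failure $X^*$, then a selected link survives, as one sees by following a branch with $X\subseteq X^*$.

Keep the one-node atoms, $k+1$ nodes of every other atom, the ends of selected links, and the terminal ends of $K$-links. In each cell with a terminal not yet kept, add one such terminal as proxy. Include all permitted links. The number of nodes per cell is constant.

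Let $X$ be a failure in $H$ with $|X|<r(u,v)$ that avoids $\pi(u)$ and $\pi(v)$. Then it avoids $u$ and $v$, so $G(O)-X$ has a path from $u$ to $v$. Consecutive atoms on this path are joined in $H-X$ by selected links. The surviving nodes of $H$ in any atom are connected. Hence $\pi(u)$ and $\pi(v)$ are connected in $H-X$. □

Fix this $H$. For $1\le j\le k$, a *$j$-block* is a maximal set of terminals of $H$ that are pairwise related by $\sim_j$. The images of the ends of a demand of level $j$ lie in a common $j$-block. A failure of size less than $j$ spares one of any $j$ nodes, which gives:

(∗∗) If $z\sim_j y$ and $z'\sim_j y$ for $j$ distinct nodes $y$, then $z\sim_j z'$.

So a $j$-block with at least $j$ members is determined by any $j$ of them, and there are $O(n^k)$ blocks. Blocks may overlap, and one terminal may lie in many. Let $J^+$ be obtained from $J$ by adding a vertex for each block of each level, adjacent to the cells of its members.

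**Lemma 5.** *The treewidth of $J^+$ is at most a constant $w'$.*

**Proof.** Suppose that at most $w+1$ cells separate $J$ into two sides. Let $Y$ be the set of nodes of $H$ in these cells, and let $N_1,N_2$ be the sets of nodes on the two sides. We first show that a constant number of vertices separate the sides in $J^+$.

Let $H_1$ consist of $N_1\cup Y$ and the links with an end in $N_1$. For $u\in N_1$ and a failure $X$ in $H_1$ that avoids $u$, record $|X|$, $X\cap Y$, and the partition of $(Y\setminus X)\cup\{u\}$ by the components of $H_1-X$. The set of these records, with $u$ replaced by a fixed symbol, is the *type* of $u$. For $z\notin N_1$, whether $u\sim_j z$ depends only on $z$ and the type of $u$. Define types in $N_2$ in the same way. The number of types is at most a constant $t$.

Fix $j$. Take a maximal family of triples $(u_i,Q_i,v_i)$ in which $Q_i$ is a $j$-block, $u_i\in Q_i\cap N_1$, $v_i\in Q_i\cap N_2$, and no node or block is repeated. Suppose that there are more than $jt^2$ triples. Then $j+1$ of them, say the first, agree in both types, so $u_i\sim_j v_{i'}$ for all $i,i'\le j+1$.

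Let $z\in Q_1\cup Q_2$. If $z\in N_2$, then $z\sim_j u_i$ for all $i\le j+1$ by equality of types. Otherwise $z\sim_j v_i$ for all these $i$, and (∗∗) again gives $z\sim_j u_i$. By (∗∗), the members of $Q_1\cup Q_2$ are pairwise related. This contradicts the maximality of blocks.

Now remove the separating cells and, for every $j$, the blocks $Q_i$ and the cells of all $u_i,v_i$. These are at most $s=w+1+3k^2t^2$ vertices. Since the families are maximal, no remaining block has remaining neighbours on both sides.

A graph with no $g\times g$ grid minor has treewidth bounded in terms of $g$ [21]. Suppose that $J^+$ has such a minor with $g>3(s+w+1)$. Blocks are pairwise non-adjacent, so we can choose one cell in each row. Since $J$ has treewidth at most $w$, some $w+1$ or fewer cells separate it into two sides with at most $2g/3$ chosen cells each. Each side then has more than $s$ chosen cells. The $s$ removed vertices therefore miss the row of a chosen cell on each side, and they miss a column. These join the two sides, a contradiction. □

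Fix a nice tree decomposition of $J^+$ of width $w'$ and polynomial size. Its root and leaves have empty bags, and each inner node introduces a vertex, forgets a vertex, or joins two equal bags.

For each $j$, form $K_j$ from $K$ by adding the $j$-blocks. Join a block $Q$ to a cell $C$ if $Q$ has a member in $C$ *and lies in the bag at which $C$ is forgotten*. Every cell has degree at most $\Delta'=\Delta+w'+1$ in $K_j$. Put

$$k'=2k\Delta',\qquad \lambda=k'\lceil 2k\Delta/\gamma\rceil .$$

Two $j$-blocks are *equivalent* if no set of fewer than $\lambda$ edges separates them in $K_j$. The equivalence classes are called *$j$-classes*.

**Lemma 6.** *By adding Steiner points of $A$ of total cost at most $\gamma c(A)$, one can extend $H$ to a thin network $H'$ in which the members of all blocks of any $j$-class are pairwise related by $\sim_j$. The number of nodes of $H'$ per cell is at most a constant $q$.*

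**Proof.** Give each edge of $K$ the cost of the ends of its $K$-link, terminals costing 0. Give the other edges of $K_j$ cost 0. The total is at most $\Delta c(A)$.

Jain's theorem [13] states that if values $x_e\in[0,1]$ satisfy all cut constraints for given pairwise edge-connectivity requirements, then some subgraph of cost at most $2\sum c_ex_e$ meets these requirements. Apply it with $x_e=k'/\lambda$ and requirement $k'$ between equivalent blocks. Over all $j$, the subgraphs cost at most $2k(k'/\lambda)\Delta c(A)\le\gamma c(A)$. Add the ends of their $K$-links to $H$, with all permitted links. Each cell gains at most $\Delta$ nodes.

Let $Q,Q'$ be equivalent $j$-blocks and let $|X|<j$. The failure $X$ touches nodes in fewer than $2k$ cells, and each cell lies on at most $\Delta'$ of the $k'$ edge-disjoint paths from $Q$ to $Q'$. So one path avoids all these cells. Its cells are intact cliques, its $K$-links survive, and the surviving members of each of its blocks are connected in $H-X$. Hence all surviving members of $Q\cup Q'$ are connected in $H'-X$. □

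For terminal sets $F\subseteq F^+$, let $\mathrm{Pend}_j$ be the set of terminals in $F$ that have a demand of level $j$ to a terminal outside $F^+$.

At a node $x$ of the decomposition, take $F$ to be the terminals of the cells forgotten at or below $x$. Obtain $F^+$ by adding the terminals of the cells in the bag. For a $j$-class $\mathcal Q$ with a block in the bag, put

$$M_x(\mathcal Q)=\{u\in \mathrm{Pend}_j:\ \pi(u)\text{ lies in a block of }\mathcal Q\text{ that is in the bag of }x\}.$$

If $uv$ is a demand of level $j$ with $u\in F$ and $v\notin F^+$, then every $j$-block containing $\pi(u)$ and $\pi(v)$ is in the bag, because it is adjacent to the cells of both.

**Lemma 7.** *There is a constant $p$ such that, at every $x$, the set $F$ is a union of at most $p$ intervals, and each $M_x(\mathcal Q)$ is the intersection of $\mathrm{Pend}_j$ with such a union.*

**Proof.** Every edge of $K$ that leaves the forgotten cells ends in the bag. So the first claim follows from (∗).

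For each $j$-block in the bag but not in $\mathcal Q$, take a cut of fewer than $\lambda$ edges of $K_j$ that separates it from a block of $\mathcal Q$. Such a cut cannot split $\mathcal Q$. Let $W$ be the intersection of the sides containing $\mathcal Q$. At most $w'\lambda$ edges leave $W$. Call a cell *exceptional* if it is an end of one of them.

Let $u\in\mathrm{Pend}_j$ lie in a cell $C$. At least one $j$-block in the bag contains $\pi(u)$. Each such block was in the bag when $C$ was forgotten, so it is adjacent to $C$ in $K_j$. If $C$ is not exceptional, it follows that $u\in M_x(\mathcal Q)$ exactly when $C\in W$. By (∗), this condition defines a constant number of intervals.

There are a constant number of exceptional cells. In each, $\pi$ is constant outside at most $q$ terminals, so the cell contributes a constant number of further intervals. □

We can now describe the dynamic program, which knows neither $O$ nor the decomposition. A *piece* is a partly built thin network together with node sets called *groups*, each having a level. At most $w'+1$ cells and groups are *open*, and the others are *closed*. Let $F$ be the set of terminals of closed cells, and let $F^+$ include those of open cells as well. Each open group $\Gamma$ carries a set $M(\Gamma)\subseteq F$.

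Pieces are built from the empty piece by the following operations.

1. *Open or close a group.* A new group receives a level, some members among the open nodes, and $M(\Gamma)=\emptyset$.
2. *Open a cell $C$* that is not open and has no terminal in $F$. Choose at most $q$ nodes in it, using new Steiner points and following the proxy rule. These nodes become open and may be added to open groups. Then treat each demand $uv$ with $v\in C$ and $u\in F^+$. If $u$ is in an open cell, create the closed group $\{\pi(u),\pi(v)\}$ of level $r(u,v)$. If $u\in F$, require an open group $\Gamma$ of that level with $u\in M(\Gamma)$ and $\pi(v)\in\Gamma$.
3. *Close a cell $C$.* Insert all permitted links between its open nodes and all open nodes. Move its terminals into $F$, and add such a terminal $u$ to $M(\Gamma)$ whenever $\pi(u)\in\Gamma$.
4. *Join two pieces* that agree on their open cells, nodes and groups, and on the memberships of open nodes. Their sets $F_1,F_2$ must be disjoint. For every demand $uv$ with $u\in F_1$ and $v\in F_2$, require an open group of its level with $u\in M_1(\Gamma)$ and $v\in M_2(\Gamma)$. Identify the open nodes and take unions.

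A *step* consists of at most one operation, after which each $M(\Gamma)$ may be replaced by a subset. The resulting sets $F$ and $M(\Gamma)$ must have the form given in Lemma 7.

By induction, no terminal is used twice, $u\in M(\Gamma)$ implies $\pi(u)\in\Gamma$, and every demand inside $F^+$ has both images in a group of its level. Call a piece *complete* if nothing is open, $F=P$, and the members of each group of level $j$ are pairwise related by $\sim_j$. A complete piece is therefore a valid thin network.

Completeness can be decided from a constant amount of information. Under a failure $X$, the *trace* of a group records its level and the components with open nodes that it meets. It also records the number of other components that it meets, capped at 2. The *profile* of a piece is the set, over all failures $X$, of the tuples consisting of:

- $|X|$ and the open nodes in $X$;
- the partition of the surviving open nodes into components;
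- the trace of each open group, and the set of traces of the closed groups.

There are a constant number of profiles. An operation adds links or members only at open nodes, and joined pieces share only open nodes and no links. Hence the new profile is determined by the operation and the old profiles.

The *signature* of a piece consists of its open cells, nodes, proxies and groups, the memberships of open nodes, the sets $F$ and $M(\Gamma)$, the profile, and the number of steps used. Limit the last to a polynomial bound on the size of the decomposition. Then there are polynomially many signatures. They determine which steps are allowed, the resulting signatures, and completeness. We can thus compute a cheapest piece for every signature, in increasing order of the number of steps.

It remains to exhibit a cheap complete piece. Follow the decomposition, taking the nodes of $H'$ in each cell. Keep one open group for each class $\mathcal Q$ that has a block in the bag. Its open members are the open nodes lying in blocks of $\mathcal Q$, and its set $M$ is $M_x(\mathcal Q)$.

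A newly introduced block has no member in a forgotten cell, and a forgotten terminal that has ceased to be pending never becomes pending again. So each $M_x(\mathcal Q)$ is a subset of the set produced by the operation. The requirements in operations 2 and 4 hold by the observation before Lemma 7, and that lemma shows that all steps are allowed. The final network is $H'$, and the piece is complete by Lemmas 4 and 6. This proves the following theorem.

**Theorem 8.** *Fix $k,w,\gamma$. There is a polynomial time algorithm that, given a set $A$ connecting all terminals, returns a feasible set of cost at most $c(O)+\gamma c(A)$ whenever $O$ is feasible and $J(A\cup O)$ has treewidth at most $w$.*

## 4. The wall algorithm

We now remove the assumption on treewidth. Fix $0<\gamma<1$, and let $A$ be a feasible set that connects all terminals.

Draw each node at the centre of its cell and each link as a segment. A drawn link has length at most $\ell=1.08$, and all its points are within distance 1.1 of both true ends. Let $\mathrm{dr}(S)$ be the drawing of $G(S)$.

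All segments of length at most $\ell$ between cell centres, subdivided at their intersections, form a periodic plane graph $\Lambda$. Its closed faces are called *tiles* and have diameter less than 0.08. Assign every point to one tile containing it. For a set $U$ of tiles, $S\cap U$ denotes the nodes of $S$ assigned to these tiles, and $\partial U$ is the boundary of their union.

**Lemma 9.** *If the drawings of two links meet, then some end of one is within distance 1 of some end of the other. This also holds if a link is replaced by a single node.*

**Proof.** Let the drawn segments $ab$ and $xy$ meet at $z$. Name them so that $|az|\le|xz|\le\ell/2$. If $|az|+|xz|\le0.8\ell$, then $|ax|\le0.8\ell$. Otherwise $|xz|>0.4\ell$, so $|yz|<0.6\ell$. One of $x-z$ and $y-z$ has non-negative inner product with $a-z$, and that end is within $\ell\sqrt{0.5^2+0.6^2}<0.8\ell$ of $a$. In both cases, the true nodes are within $0.8\ell+0.08<1$. □

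A link is *intact* under a failure if both its ends are untouched. The next lemma allows different solutions to be used in different regions.

**Lemma 10.** *Let $X$ be a failure in $G(S)$, and let $u,v\notin X$ be terminals with $|X|<r(u,v)$. Let $W$ be a union of edges of $\Lambda$, each lying on the drawing of an intact link of $G(S)$. Suppose that for each face $f$ of $W$ there is a feasible set $S_f$, not necessarily at sites, whose points within distance 2 of $f$ all belong to $S$. Then $u$ and $v$ are connected in $G(S)-X$.*

**Proof.** By Lemma 9, all surviving nodes and links whose drawings meet one component of $W$ lie in one component of $G(S)-X$.

The incidence graph between the faces and the components of a plane graph is a tree. Consider the path in this tree from the element containing the drawing of $u$ to the element containing that of $v$. Let $f$ be a face on it, and draw a path from $u$ to $v$ in $G(S_f)-X$. This curve visits $f$, and each of its portions in $f$ is drawn by a path of $G(S)-X$.

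When the curve leaves $f$ through a component of $W$, it can return only through the same component. Hence all these portions lie in one component of $G(S)-X$. The first starts at $u$ or at the predecessor of $f$ on the tree path, and the last ends at $v$ or at the successor of $f$. Applying this to every face on the tree path proves the lemma. □

Let $m=2k+3$. A *wall* is a sequence $U_1\supseteq\dots\supseteq U_m$ of finite tile sets such that every tile within distance 10 of $U_{i+1}$ belongs to $U_i$. Its boundaries are more than 10 apart. If they are covered by drawn links, one failed element can spoil the covering links of at most one boundary. So among any $k$ of these boundaries, one is *intact*, meaning that it is covered by intact links.

The *price* of an edge of $\Lambda$ is the least total cost of the ends of a possible link whose drawing contains it, or $\infty$ if there is none. The price of a wall is the total price of the edges of all $\partial U_i$, plus $c(A\cap(U_1\setminus U_m))$. A wall is *cheap* if its price is less than $\gamma c(A\cap U_m)$.

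Discard the sites that cannot be connected to the terminals. The rest of the instance lies in a square of polynomial side. Surround it, at distance more than 2, by a square frame of width $11m$ with a free site at every cell centre. These sites do not affect the optimum. If $c(A)>0$, concentric squares in the frame form a cheap wall of price 0.

The *filling* of a finite tile set consists of all tiles that cannot be reached from infinity through edge-adjacent tiles outside the set. Its boundary is contained in the boundary of the set.

**Lemma 11.** *If $c(A)>0$, one can find in polynomial time a cheap wall such that the filling $U$ of $U_{k+2}$ contains no cheap wall.*

**Proof.** To search a given region for a cheap wall, use a 0–1 variable for each statement $\tau\in U_i$, and minimize the price minus $\gamma c(A\cap U_m)$. The objective is a sum of linear terms and non-negative multiples of terms $|x-x'|$. The constraints are implications between variables. This is a minimum cut problem [20], and a cheap wall exists exactly when the minimum is negative.

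Start with the wall in the frame. While the current filling contains a cheap wall, pass to that wall. The new filling is contained in the old one. It is strictly smaller, since the new $U_1$ extends beyond it. So there are polynomially many rounds. □

Fix this wall and $U$. The set $D$ of tiles outside $U$ is connected and unbounded. For a set $S$, consider tile sequences starting in $D$, with two kinds of moves. A *free move* crosses an edge of $\Lambda$ that is not in $\mathrm{dr}(S)$. A *jump* goes to any tile within distance 10. Let $d_S(\tau)$ be the least number of jumps needed to reach $\tau$, and put

$$V_i^S=\{\tau:d_S(\tau)\ge i\},\qquad i\ge1 .$$

Any $m$ consecutive sets $V_i^S$ form a wall inside $U$. The boundary $\partial V_i^S$ lies in $\mathrm{dr}(S)$, and the links covering it have their ends in tiles of depth $i-1$ or $i$.

Let $\kappa$ bound the number of edges of $\Lambda$ within distance 1.1 of a point. Put $g=\lceil(\kappa+2)/\gamma^2\rceil$ and $h=1+g(m+1)$. Let $O$ be any feasible set, and write

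$$\Omega=c(A\cap U)+c(O\cap U),\qquad V_i=V_i^{A\cup O}.$$

Note that $V_i^A\subseteq V_i$.

**Lemma 12.** *We have $c(A\cap V_h^A)\le\gamma\Omega$. Moreover, there is a feasible $O'\subseteq A\cup O$ such that $c(O'\cap U)\le c(O\cap U)+\gamma\Omega$ and $O'\cap V_h\subseteq A$.*

**Proof.** Among $g$ disjoint ranges of $m+1$ depths, choose one of least cost. This gives $a\ge1$ with $a+m+1\le h$ such that the points of $A\cup O$ in $V_a\setminus V_{a+m+1}$ cost at most $\Omega/g$. The wall $V_{a+1},\dots,V_{a+m}$ then has price at most $(\kappa+1)\Omega/g$. It is not cheap, so

$$c(A\cap V_a)\le\frac{\Omega}{g}+\frac{(\kappa+1)\Omega}{\gamma g}\le\gamma\Omega .$$

Let $O'=(O\setminus V_{a+m+1})\cup(A\cap V_a)$. Only feasibility remains to be shown. The set $O'$ contains all points of $A\cup O$ in the chosen range. So, under any failure, some $\partial V_i$ with $a<i\le a+k$ is intact. Apply Lemma 10 to it, using $A$ for the faces inside $V_i$ and $O$ for the others. □

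Call a tile *shallow* if $d_A(\tau)<h+k$. Take all tiles that are within distance 4 of a shallow tile and at distance more than 4 from $D$. The connected components of their union are the *zones*. They lie in $U$ and can be computed without knowing $O$.

For a zone $Z$, define an instance $I_Z$ as follows.

- Keep the terminals and sites in $Z$.
- Add a free reliable site at the centre of every cell within distance 1 of $\partial Z$. Let $N_Z$ consist of a pile on each of these sites.
- For each component $Y$ of $\mathbb R^2\setminus Z$ whose tiles hold a terminal, add a reliable terminal $t_Y$ at the centre of a cell meeting $\partial Y$.
- Let $\sigma$ fix the terminals in $Z$ and send those in the tiles of $Y$ to $t_Y$. Give two distinct terminals of $I_Z$ the largest requirement between their preimages.

**Lemma 13.** (a) *If $S$ is feasible, then $(S\cap Z)\cup N_Z$ is feasible for $I_Z$. If $S$ connects all terminals, this set connects all terminals of $I_Z$.*

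(b) *A feasible set for $I_Z$ can be made feasible for the original requirements by adding points within distance 1.1 of $\mathbb R^2\setminus Z$.*

**Proof.** (a) Let $X$ be a failure in the new network with $|X|<r(u,v)$ that avoids $\sigma(u)$ and $\sigma(v)$. Since $Z$ is connected, every complementary component $Y$ has a connected boundary. The untouched nodes of the piles along $\partial Y$ therefore lie in one surviving component $C_Y$. This component contains every surviving node within distance 1 of $\partial Y$, including $t_Y$ if it exists.

Take a path from $u$ to $v$ in $G(S)-X$. Map each of its nodes in $Z$ to its own surviving component, and each node in a tile of $Y$ to $C_Y$. The segment of a link with exactly one end in the tiles of $Y$ meets $\partial Y$. Hence consecutive nodes have the same image, and $\sigma(u)$ is connected to $\sigma(v)$. The same argument with $X=\emptyset$ gives the second claim.

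(b) Add the points $t_Y$. Inside a large square containing $Z$ and all terminals, also add a pile at the centre of every cell within distance 1 of $\mathbb R^2\setminus Z$. Under any failure, these piles connect each surviving terminal in the tiles of $Y$ to $t_Y$. Feasibility for $I_Z$ then connects every demand. □

**Lemma 14.** *In $I_Z$, the cell graph of $((A\cup O')\cap Z)\cup N_Z$ has treewidth $O(h+k)$.*

**Proof.** Let $\Phi\subseteq\Lambda$ be the drawing of this network. It lies within distance 2.2 of $Z$, so $D$ is in its outer face.

Take an optimal sequence for $d_A$ to a shallow tile. All its tiles are shallow. If some free move crosses $\mathrm{dr}(A\cup O')$, let the last such move enter $\tau$. Then $\tau$ is within distance 1.1 of a point of $O'\setminus A$, so $d_{A\cup O}(\tau)\le h$ by Lemma 12. Replace the part up to $\tau$ by an optimal sequence for $d_{A\cup O}$. All tiles are still shallow, there are at most $2h+k$ jumps, and no free move crosses $\mathrm{dr}(A\cup O')$.

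If a free move still crosses $\Phi$, it crosses a link at one of the added nodes. It is then within distance 2.2 of a tile that touches $Z$ but belongs to no zone. That tile is within distance 4 of a shallow tile, so it must be within distance 4 of $D$. Hence the part up to and including the last such move can be replaced by one jump from $D$.

Every vertex of $\Phi$ lies on a tile within one jump of a shallow tile. A jump can be replaced by $O(1)$ crossings of edges of $\Lambda$. So every vertex of $\Phi$ lies on a face at dual distance $O(h+k)$ from the outer face. Thus $\Phi$ is $O(h+k)$-outerplanar, and a $p$-outerplanar graph has treewidth at most $3p-1$ [4].

In a tree decomposition of $\Phi$, replace each vertex by the ends of the $O(1)$ cell graph edges drawn through it, and give isolated cells their own bags. The drawings of the edges at one cell form a connected set, so this is a tree decomposition of the cell graph. □

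Let $w$ be the bound in Lemma 14. Fig. 1 gives the algorithm.

| | |
|---|---|
| **Algorithm:** | Wall |
| **Input:** | An instance with site costs $c$, and a feasible set $A$ connecting all terminals. |
| **Output:** | A feasible set $S$. |
| **Step 1.** | If $c(A)=0$, return $A$. Otherwise compute the wall and the region $U$ of Lemma 11. Let $B$ consist of $A\cap(U_1\setminus U_m)$ and the Steiner ends of a cheapest covering link for each edge of each $\partial U_i$. |
| **Step 2.** | For each zone $Z$, apply Theorem 8 to $I_Z$ and $(A\cap Z)\cup N_Z$. Let $S_Z$ be the resulting points at original sites. |
| **Step 3.** | Obtain $c'$ from $c$ by setting the costs in $U$ to 0. Run the algorithm with $c'$ and $A$, obtaining $S'$. |
| **Step 4.** | Return $S=(S'\setminus U)\cup B\cup(A\cap V_h^A)\cup\bigcup_Z S_Z$. |

Fig. 1. The wall algorithm for SN-MSPBEL with sites.

**Lemma 15.** *The algorithm runs in polynomial time and returns a feasible set $S$ such that, for every feasible $O$,*

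$$c(S)\le c(O)+4\gamma\bigl(c(O)+c(A)\bigr).\tag{1}$$

**Proof.** A cheap wall has $c(A\cap U_m)>0$. Each recursive call therefore has fewer points of positive cost in $A$. This bounds the running time, and we use induction on that number. The case $c(A)=0$ is clear.

Given a failure, choose intact boundaries $\partial U_i$, $\partial U_j$ and $\partial V_l^A$ with

$$2\le i\le k+1,\qquad k+3\le j\le 2k+2,\qquad h<l\le h+k .$$

Let $W$ be their union, and let $f$ be a face of $W$. If $f$ lies in $V_l^A$ or in $U_i\setminus U_j$, take $S_f=A$. Its points near $f$ belong to $A\cap V_h^A$ or to $B$, respectively.

Any other face is at distance more than 10 from $\partial U_{k+2}\supseteq\partial U$. If it lies outside $U$, take $S_f=S'$. If it lies inside $U$, its tiles are shallow, and all tiles within distance 4 of it belong to one zone $Z$. Take as $S_f$ the solution of $I_Z$, extended by Lemma 13(b). Its points within distance 2 of $f$ belong to $S_Z$. Lemma 10 now shows that $S$ is feasible.

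Both $B$ and $A\cap V_h^A$ cost at most $\gamma\Omega$. By Theorem 8 and Lemmas 12–14,

$$\sum_Z c(S_Z)\le\sum_Z\bigl(c(O'\cap Z)+\gamma c(A\cap Z)\bigr)\le c(O\cap U)+2\gamma\Omega .$$

Hence $c(S)\le c'(S')+c(O\cap U)+4\gamma\Omega$. Substituting (1) for $c'$ gives (1) for $c$. □

Now let $0<\varepsilon\le1$ and $\gamma=\varepsilon/20$. Let $A_0$ have a pile on every site. It is feasible if any set is. Obtain $A_{i+1}$ by running the algorithm on $A_i$ and keeping at most $2k$ points per site. Every $A_i$ connects all terminals, because all requirements are positive. By (1),

$$c(A_i)\le\frac{1+4\gamma}{1-4\gamma}\,\mathrm{OPT}+(4\gamma)^ic(A_0)\le\Bigl(1+\frac{\varepsilon}{2}\Bigr)\mathrm{OPT}+(4\gamma)^ic(A_0).$$

After polynomially many rounds, the last term is below $\varepsilon/2$. Since costs are integers, we then have $c(A_i)\le(1+\varepsilon)\mathrm{OPT}$. For Problem 1, we first apply Theorem 3, noting that the diameter of $P$ is at most $n+\mathrm{OPT}$. Rescaling $\varepsilon$ gives our main result.

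**Theorem 16.** *Fix $k$ and $\varepsilon>0$. For arbitrary pairwise requirements in $\{1,\dots,k\}$, Problem 2 has a deterministic polynomial time algorithm with performance ratio $1+\varepsilon$. Problem 1 has such an algorithm with running time polynomial in the input size and $\mathrm{OPT}$.*

**Corollary 17.** *Fix $k$. Given a planar graph with non-negative integer edge costs and a requirement in $\{1,\dots,k\}$ for every pair of vertices, the problem of finding a cheapest subgraph with the required numbers of edge-disjoint paths has a polynomial time approximation scheme. Each edge may be used only once.*

**Proof.** One can compute in polynomial time a representation on a polynomial-size integer grid in which vertices are disjoint horizontal bars and edges are non-overlapping vertical segments that meet only the bars of their ends [22]. Scale it by 10. On the segment of each edge $e$, put an unreliable terminal $b_e$ at height 3 above the lower bar, and a reliable site of cost $c(e)$ at height 4. Put free reliable sites at all other integer points of the drawing, and one reliable terminal at an integer point of each bar. The bar terminals inherit the requirements. All other pairs have requirement 1.

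Links follow the drawing. Given a feasible subgraph, use a pile on every free site and one point on the site of each chosen edge. Each failed element disables at most one edge, so this set is feasible and has the same cost. Conversely, the edges whose sites are used by a feasible set form a feasible subgraph, because the failure of $b_e$ has the effect of deleting $e$. Now apply Theorem 16. □

## 5. Conclusions

For every fixed $k$, SN-MSPBEL admits an approximation scheme under arbitrary pairwise requirements between 1 and $k$. The exponent of the running time grows very quickly with $k$ and $1/\varepsilon$, so the algorithm is not practical.

We have not obtained a scheme when requirements may be zero and the terminals need not all be connected. For Problem 2, the proof then gives only an additive bound. Suppose that all terminals can be connected, at minimum cost $T$. Theorem 16 provides a connecting set of cost at most $2T$. Adding it to $A_i$ before each round and applying (1) yields a feasible set of cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon T$. Whether the last term can be removed remains open.
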